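\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=3.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\Loss}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewenvironment{abstract}
{\begin{trivlist}\item[]{\emph{Abstract.}}\ }{\end{trivlist}}
\newenvironment{keywords}
{\begin{trivlist}\item[]{\emph{Key words.}}\ }{\end{trivlist}}
\newenvironment{AMS}
{\begin{trivlist}\item[]{\emph{AMS subject classifications.}}\ }{\end{trivlist}}

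\title{Least Squares Geometry of Loaded Dice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how to load $m$ dice with $n$ faces each so that their total is closest to uniform in the least squares sense. For all $m,n\ge2$ the optimum is unique up to order: $m-1$ dice show only their two extreme faces, with equal probability, and the remaining die has weights proportional to $(m,2m-1,\ldots,2m-1,m)$. This proves a conjecture of Asgarli, Hartglass, Ostrov, and Walden, who had solved the case $m=2$, a problem of Gasarch and Kruskal. We treat a set of dice as a linear convolutional network and study the critical points of its loss through the factors of a polynomial. For dice of arbitrary sizes, we show that every critical point consists of symmetric dice, which answers the other question of Asgarli et al. When negative weights are allowed, we find the optimum for all sizes and show that every local minimum is global. We also obtain the sharp $L^2$ lower bound for the density of a sum of independent variables in $[0,1]$, and prove a conjecture of Metya and Mukherjee on the $\ell_1$ distance.
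\end{abstract}

\begin{keywords}
Loaded dice, linear convolutional network, palindromic polynomial, multiple root, critical point, intersecting family, R\'enyi entropy.
\end{keywords}

\begin{AMS}
60E15, 60C05, 90C23, 05D05, 94A17.
\end{AMS}

\section{Introduction}

A loaded die is a probability distribution on a finite set of consecutive integers. No loading of $m\ge2$ dice with $n\ge2$ faces each makes their total uniform \cite{CRS}. In 1999, Gasarch and Kruskal \cite{GK} asked which loading comes closest in the least squares sense, and whether the optimal dice must be symmetric and identical. Asgarli, Hartglass, Ostrov, and Walden \cite{AHOW} solved the problem for two dice. They left two questions open for $m\ge3$ \cite[Section~5]{AHOW}. The first is whether each optimal die is symmetric. The second is whether, as their computations suggested, the optimum consists of
\begin{equation}\label{eq:conjecture}
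\text{one die }\ \frac{(m,\,2m-1,\ldots,2m-1,\,m)}{(n-2)(2m-1)+2m}
\quad\text{and $m-1$ dice }\ \Bigl(\frac12,0,\ldots,0,\frac12\Bigr).
\end{equation}
We answer both questions affirmatively, for all $m$ and $n$.

The distribution of the total is the convolution of the dice. A set of dice is therefore a \emph{linear convolutional network} whose filters are probability vectors, and the problem is to minimize its square loss for a constant target. Kohn, Merkh, Mont\'ufar, and Trager \cite{KMMT} analyzed such losses by writing the network as a product of polynomials and relating its critical points to the roots that the factors share. Their analysis points to optima with repeated filters, and \eqref{eq:conjecture} has this form. Generating polynomials are a classical tool for dice. What we take from \cite{KMMT} is the study of critical points through these factors, together with two results on the multiplication map.

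\paragraph{Main results}
Section~\ref{sec:dice} sets up the problem. The observation behind everything that follows is that the loss does not change when the roots of a single factor are inverted, that is, when a single die is reversed.

Section~\ref{sec:katona} recalls Katona's intersection theorem and derives a comparison inequality for totals of dice with two faces.

Section~\ref{sec:optimization} treats dice of arbitrary, possibly different, sizes. Every critical point consists of symmetric dice (Theorem~\ref{thm:symmetric}), and a die that is repeated at a local minimum uses at most two faces (Theorem~\ref{thm:repeated}). If negative weights are allowed, two dice at a local minimum can share no root other than $-1$. We deduce that all local minima are then global, and we compute the optimum (Theorem~\ref{thm:signed}).

Section~\ref{sec:equal} proves that \eqref{eq:conjecture} is the unique optimum up to order (Theorem~\ref{thm:main}). Its squared distance from the uniform distribution is
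\[
\frac{2m-1}{(2m-1)(n-1)+1}\cdot\frac{1}{4^{m-1}}\binom{2m-2}{m-1}-\frac1{m(n-1)+1}.
\]
We also prove the analogue for random variables in an interval (Corollary~\ref{cor:continuous}).

Section~\ref{sec:other} discusses other losses and faces in higher dimension. It includes a proof of the $\ell_1$ conjecture from \cite{MM}.

\paragraph{Overview of previous works on loaded dice}

\emph{Exact uniformity.}
The subject begins with a problem of Kelly on two ordinary dice \cite{Kelly}. Chen, Rao, and Shreve \cite{CRS} ruled out a uniform total for dice of equal size. For unequal sizes it can occur. Gasarch and Kruskal \cite{GK} characterized the sets of dice for which it does, and Morrison \cite{Morrison} constructed all of them. With negative weights, dice of equal size can have a uniform total exactly when $n$ is odd \cite[Theorem~2]{AHOW}. Theorem~\ref{thm:signed} gives the optimal total in the remaining cases, and for unequal sizes.

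\emph{Approximate uniformity.}
The solution for two dice in \cite{AHOW} rests on an inequality between the middle probability of the total and the two extreme ones. Metya and Mukherjee \cite{MM} recently treated several distances, again for two dice, either of equal size or with one of them a coin. In the second case they show that the least squares optimal coin is fair, which is a special case of Theorem~\ref{thm:symmetric}. Apart from the elementary case $n=2$, we know of no earlier proof of \eqref{eq:conjecture} for any $m\ge3$.

\emph{Entropy of sums.}
Our problem is equivalent to maximizing the R\'enyi entropy of order two of the total. For Shannon entropy, fair coins are optimal when $n=2$ \cite{Mateev,SO}. Kova\v{c}evi\'c conjectured an optimum of the same shape as \eqref{eq:conjecture}, with other weights, and proved it for $m=2$ \cite{Kov21} and for $n=3$ \cite{Kov26}. For variables in an interval that are \emph{assumed} to be symmetric, Ordentlich \cite{Ordentlich} showed that one uniform summand and $m-1$ two-point summands are optimal; see also Yu \cite{Yu}. Our comparison with a step function follows these two papers. The underlying tail bound, and its derivation from Katona's theorem, can be found in the work of Dzindzalieta, Ju\v{s}kevi\v{c}ius, and \v{S}ileikis \cite{DJS}. The additional steps in Theorem~\ref{thm:main} are the reduction to symmetric dice, the treatment of totals that fall on a jump of the step function, and uniqueness.

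\paragraph{Notation}
We write $\RR[\x,\y]_d$ for the space of real binary forms $p=\sum_{j=0}^d p[j]\,\x^j\y^{d-j}$, and abbreviate $p(z)=p(z,1)$. The inner product is $\langle p,q\rangle=\sum_jp[j]q[j]$, with norm $\|\cdot\|$. We set
\[
b_m(k)=\frac1{2^m}\binom mk,\qquad
c_m=\sum_k b_m(k)^2=\frac1{4^m}\binom{2m}m .
\]
These numbers satisfy
\begin{equation}\label{eq:recursions}
b_m(k)=\tfrac12\bigl(b_{m-1}(k-1)+b_{m-1}(k)\bigr),\qquad
2m\,c_m=(2m-1)\,c_{m-1}.
\end{equation}
The number of dice is always $m\ge2$.

\section{Loaded dice}\label{sec:dice}

We label the faces of a die by $0,\ldots,r$, so that it has $n=r+1$ faces. The faces $0$ and $r$ are \emph{extreme}, and the others are \emph{interior}.

\begin{definition}
A \emph{signed die} of degree $r$ is a form $p\in\RR[\x,\y]_r$ with $p(1)=1$. It is a \emph{die} if all its coefficients are nonnegative. A die \emph{uses} the face $j$ if $p[j]>0$.
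\end{definition}

Fix degrees $r_1,\ldots,r_m\ge1$. Let $\Theta$ be the set of tuples $\theta=(p_1,\ldots,p_m)$ of dice with these degrees, and let $\Theta^{\pm}$ be the set of tuples of signed dice. Thus $\Theta$ is a product of simplices and $\Theta^{\pm}$ is its affine hull. We put
\[
N=r_1+\cdots+r_m+1,\qquad e=|\{i\colon r_i\text{ is odd}\}|.
\]

\subsection{Polynomial multiplication}

The total of independent rolls takes $N$ possible values. Its distribution is the product
\[
\mu(\theta)=p_1\cdots p_m\in\RR[\x,\y]_{N-1}.
\]
Let $U$ be the form whose $N$ coefficients all equal $1/N$. Since $\langle\mu(\theta),U\rangle=\|U\|^2=1/N$, the \emph{loss} is
\begin{equation}\label{eq:loss}
\Loss(\theta):=\|\mu(\theta)-U\|^2=\|\mu(\theta)\|^2-\frac1N .
\end{equation}

The map $\mu$ parameterizes a linear convolutional network with stride one and filter sizes $r_i+1$. Its image and the image of its differential are known.

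\begin{proposition}[{\cite[Lemma~4.2 and Proposition~5.11]{KMMT}}]\label{prop:kmmt}
Let $P\in\RR[\x,\y]_{N-1}$ be nonzero.
\begin{enumerate}
\item[a)] The form $P$ is a product of real forms of degrees $r_1,\ldots,r_m$ if and only if it has at least $e$ real projective roots, counted with multiplicity.
\item[b)] If $P=p_1\cdots p_m$ is such a factorization, then the forms $\sum_i a_iP/p_i$ with $a_i\in\RR[\x,\y]_{r_i}$ are exactly the multiples of $\gcd(P/p_1,\ldots,P/p_m)$ in $\RR[\x,\y]_{N-1}$.
\end{enumerate}
\end{proposition}

\subsection{Reversal of a factor}

The \emph{reversal} of a form $p$ is $p^\vee(\x,\y)=p(\y,\x)$. Its roots are the inverses of the roots of $p$. We call $p$ \emph{symmetric} if $p^\vee=p$, that is, if its coefficients form a palindrome.

\begin{lemma}\label{lem:reversal}
Let $p,g,a,Q$ be nonzero real binary forms.
\begin{enumerate}
\item[a)] We have $\|p^\vee Q\|=\|pQ\|$.
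\item[b)] If $g$ and $a$ are symmetric of the same degree, then $\langle g^2Q,a^2Q\rangle=\|gaQ\|^2$.
\item[c)] If $p$ is symmetric, then the multiplicity of $\x+\y$ in $p$ has the same parity as $\deg p$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Parseval's identity, $\langle F,G\rangle$ is the mean of $F(z)\overline{G(z)}$ over the unit circle. On that circle, a real form of degree $d$ satisfies $p^\vee(z)=z^d\,\overline{p(z)}$. Hence $|p^\vee(z)|=|p(z)|$, which gives a).

In b), the same identity shows that $g(z)\overline{a(z)}$ is real on the circle. Its square is therefore $|g(z)a(z)|^2$, and the claim follows.

For c), write $p=(\x+\y)^tv$ with $v(1,-1)\ne0$. The form $v$ is symmetric, so $v(1,-1)=v(-1,1)=(-1)^{\deg v}v(1,-1)$. Thus $\deg v$ is even.
\end{proof}

\begin{example}
Two coins with weights $(\frac13,\frac23)$ have the total $\frac19(1,4,4)$. Reversing one of them gives $\frac19(2,5,2)$. The two totals are not rearrangements of each other, but both have squared norm $\frac{33}{81}$.
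\end{example}

For $0\le a\le r$, define the \emph{two-point die}
\[
\tau_a=\tfrac12\bigl(\x^a\y^{r-a}+\x^{r-a}\y^a\bigr).
\]
It uses a single face when $a=r/2$. Every symmetric die of degree $r$ is a convex combination of two-point dice:
\begin{equation}\label{eq:mixture}
p=\sum_{a=0}^r p[a]\,\tau_a .
\end{equation}

\section{Intersecting families and two-point dice}\label{sec:katona}

This section concerns totals of two-point dice of a common degree. Only Proposition~\ref{prop:staircase} is needed later, and not before Section~\ref{sec:equal}. We start from the odd case of Katona's intersection theorem, stated for unions by passing to complements.

\begin{theorem}[Katona \cite{Katona}]\label{thm:katona}
Let $k$ be an integer with $1\le k\le(m-1)/2$. Let $\mathcal A$ be a family of subsets of $\{1,\ldots,m\}$ such that $|A\cup A'|\le2k-1$ for all $A,A'\in\mathcal A$. Then
\[
|\mathcal A|\le2\sum_{j=0}^{k-1}\binom{m-1}j .
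\]
\end{theorem}

We allow real faces in this section. Fix $r>0$ and $\mathbf a=(a_1,\ldots,a_m)\in[0,r]^m$. Let $S_{\mathbf a}$ be the sum of $m$ terms, where the $i$-th term is $a_i$ or $r-a_i$ according to the $i$-th of $m$ independent fair coin tosses. The following tail bound is known \cite{DJS}; we include the short proof.

\begin{lemma}\label{lem:tail}
For every integer $k$ with $1\le k\le(m-1)/2$,
\[
\Pr(S_{\mathbf a}<kr)\le\sum_{j=0}^{k-1}b_{m-1}(j).
\]
\end{lemma}

\begin{proof}
Replacing $a_i$ by $r-a_i$ does not change the law of $S_{\mathbf a}$, so we may assume that all $a_i\le r/2$. Then $S_{\mathbf a}$ has the law of
\[
S(A)=\sum_{i\in A}(r-a_i)+\sum_{i\notin A}a_i
\]
for a uniformly random subset $A$. Every index in $A\cup A'$ contributes at least $r$ to $S(A)+S(A')$, and the other indices contribute nonnegative amounts. If $S(A)<kr$ and $S(A')<kr$, it follows that $|A\cup A'|\le 2k-1$. Now apply Theorem~\ref{thm:katona} and divide by $2^m$.
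\end{proof}

\begin{definition}
A \emph{profile} is a real vector $w=(w_0,\ldots,w_{m-1})$ such that $w_k=w_{m-1-k}$ for all $k$, and $w_{k-1}\le w_k$ for $1\le k\le(m-1)/2$. Its \emph{staircase} is the function $q_w$ on $(0,mr)$ given by
\[
q_w(s)=
\begin{cases}
w_k&\text{if }kr<s<(k+1)r,\quad 0\le k\le m-1,\\
\tfrac12(w_{k-1}+w_k)&\text{if }s=kr,\quad 1\le k\le m-1.
\end{cases}
\]
\end{definition}

\begin{proposition}\label{prop:staircase}
Suppose that $0<a_i<r$ for at least one $i$. Then $0<S_{\mathbf a}<mr$, and every profile $w$ satisfies
\[
\EE\,q_w(S_{\mathbf a})\ge\sum_{j=0}^{m-1}b_{m-1}(j)\,w_j .
\]
\end{proposition}

\begin{proof}
The first assertion is clear. Fix an integer $k$ with $1\le k\le(m-1)/2$. Choose $\xi>0$ smaller than $a_i$, than $r-a_i$, and than every nonzero value of $|S_{\mathbf a}-kr|$. Let $\mathbf a^{\pm}$ be obtained from $\mathbf a$ by replacing $a_i$ with $a_i\pm\xi$. For each outcome of the coin tosses, the numbers $S_{\mathbf a^+}$ and $S_{\mathbf a^-}$ are $S_{\mathbf a}+\xi$ and $S_{\mathbf a}-\xi$ in some order. Averaging Lemma~\ref{lem:tail} over $\mathbf a^+$ and $\mathbf a^-$ therefore gives
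\begin{equation}\label{eq:halftail}
\Pr(S_{\mathbf a}<kr)+\tfrac12\Pr(S_{\mathbf a}=kr)\le\sum_{j=0}^{k-1}b_{m-1}(j).
\end{equation}

Let $I_k$ be the function that equals $1$ on $(kr,(m-k)r)$, equals $\frac12$ at the two endpoints, and vanishes elsewhere. The variables $S_{\mathbf a}$ and $mr-S_{\mathbf a}$ have the same law, so \eqref{eq:halftail} yields
\[
\EE\,I_k(S_{\mathbf a})\ge1-2\sum_{j=0}^{k-1}b_{m-1}(j)=\sum_{j=k}^{m-1-k}b_{m-1}(j).
\]
On $(0,mr)$ we have $q_w=w_0+\sum_{1\le k\le(m-1)/2}(w_k-w_{k-1})I_k$, and the coefficients $w_k-w_{k-1}$ are nonnegative. Taking expectations and exchanging the two sums gives
\[
\EE\,q_w(S_{\mathbf a})\ge\sum_{j=0}^{m-1}b_{m-1}(j)\,w_{\min(j,\,m-1-j)}
=\sum_{j=0}^{m-1}b_{m-1}(j)\,w_j .\qedhere
\]
\end{proof}

\section{Optimization for dice of arbitrary sizes}\label{sec:optimization}

The degrees $r_1,\ldots,r_m$ are arbitrary in this section. A tuple $\theta\in\Theta$ is \emph{critical on $\Theta$} if the derivative of $\Loss$ at $\theta$ in the direction $\theta'-\theta$ is nonnegative for every $\theta'\in\Theta$. We define critical points on $\Theta^{\pm}$ in the same way; there the condition says that the gradient vanishes. In both cases, local minima are critical.

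\subsection{Critical points and common roots}

We first state the results and give an example. The proofs follow at the end of this subsection.

\begin{theorem}\label{thm:symmetric}
If $(p_1,\ldots,p_m)$ is critical on $\Theta$ or on $\Theta^{\pm}$, then every $p_i$ is symmetric.
\end{theorem}

This answers the first question of \cite{AHOW}. It also shows that critical points lie on a multiple root locus as soon as $e\ge2$. Indeed, by Lemma~\ref{lem:reversal}~c), the total of symmetric signed dice belongs to the affine space
\[
\mathcal H=\{P\in\RR[\x,\y]_{N-1}\colon P(1)=1\text{ and }(\x+\y)^e\text{ divides }P\}.
\]
Second-order conditions restrict which other factors the dice can have in common.

\begin{theorem}\label{thm:repeated}
If $(p_1,\ldots,p_m)$ is a local minimum on $\Theta$ and $p_i=p_j$ for some $i\ne j$, then $p_i$ is a two-point die.
\end{theorem}

\begin{theorem}\label{thm:signed}
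Let $P_\circ$ be the element of least norm in $\mathcal H$. For $\theta\in\Theta^{\pm}$, the following are equivalent:
\begin{enumerate}
\item $\theta$ is a global minimum of $\Loss$ on $\Theta^{\pm}$;
\item $\theta$ is critical on $\Theta^{\pm}$ and the Hessian of $\Loss|_{\Theta^{\pm}}$ at $\theta$ is positive semidefinite;
\item $\mu(\theta)=P_\circ$.
\end{enumerate}
Tuples with these properties exist. In particular, every local minimum on $\Theta^{\pm}$ is global.
\end{theorem}

For other targets, the square loss of a linear convolutional network can have non-global local minima \cite[Example~5.10]{KMMT}.

\begin{example}
For two six-sided dice, the numerical search in \cite{GK} returned two identical dice with weights close to $(0.244,\,0.137,\,0.119,\,0.119,\,0.137,\,0.244)$. It was shown in \cite{AHOW} that this pair is not a global minimum. By Theorem~\ref{thm:repeated}, a pair of identical dice that use all six faces is not even a local minimum.
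\end{example}

The last two theorems depend on the fact that splitting a symmetric common factor lowers the loss.

\begin{lemma}\label{lem:splitting}
Let $\theta\in\Theta^{\pm}$ and $P=\mu(\theta)$. Suppose that $p_i=gu$ and $p_j=gv$, where $i\ne j$ and $g$ is symmetric. Let $a\ne0$ be symmetric of the same degree as $g$, with $a(1)=0$. Define a line $\theta(t)$ in $\Theta^{\pm}$ by replacing $p_i$ with $(g+ta)u$ and $p_j$ with $(g-ta)v$. Then
\[
\Loss(\theta(t))=\Loss(\theta)-2t^2\|aP/g\|^2+O(t^4).
\]
\end{lemma}

\begin{proof}
Write $P=g^2Q$. Then $\mu(\theta(t))=g^2Q-t^2a^2Q$. Expand the squared norm and use Lemma~\ref{lem:reversal}~b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
Fix $i$ and let $Q=\prod_{j\ne i}p_j$. Multiplication by $Q\ne0$ is injective, so $p\mapsto\|pQ\|^2$ is strictly convex. By criticality, $p_i$ is its unique minimizer on the convex set of dice, respectively signed dice, of degree $r_i$. The reversal $p_i^\vee$ lies in the same set, and it gives the same value by Lemma~\ref{lem:reversal}~a). Hence $p_i^\vee=p_i$.
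\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repeated}]
The die $g=p_i=p_j$ is symmetric by Theorem~\ref{thm:symmetric}. If it is not a two-point die, then by \eqref{eq:mixture} it uses faces $s,s'$ with $\tau_s\ne\tau_{s'}$. Apply Lemma~\ref{lem:splitting} with $u=v=1$ and $a=\tau_s-\tau_{s'}$. For small $t\ne0$, the forms $g\pm ta$ are dice and the loss is strictly smaller. This contradicts local minimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
The form $P_\circ$ has at least $e$ real roots, so it has a factorization with the required degrees by Proposition~\ref{prop:kmmt}~a). Since $P_\circ(1)=1$, we can rescale the factors to be signed dice without changing their product. Thus some tuple satisfies condition~3.

Next, take any $\theta\in\Theta^{\pm}$ and replace $p_i$ by $\frac12(p_i+p_i^\vee)$, for one index after another. By Lemma~\ref{lem:reversal}~a) and the triangle inequality, no step increases the norm of the product. The final product lies in $\mathcal H$, so $\|\mu(\theta)\|\ge\|P_\circ\|$. Hence 3 implies 1. Clearly 1 implies 2.

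Assume 2 and put $P=\mu(\theta)$. By Theorem~\ref{thm:symmetric}, all $p_i$ are symmetric and $P\in\mathcal H$. Let $g=\gcd(p_i,p_j)$ with $i\ne j$. Then $g^\vee$ is also a greatest common divisor, hence a scalar multiple of $g$. As $g^\vee(1)=g(1)\ne0$, the form $g$ is symmetric. If its degree $d$ were at least two, then Lemma~\ref{lem:splitting} with $a=(\x-\y)^2(\x+\y)^{d-2}$ would give a negative direction of the Hessian. Therefore
\begin{equation}\label{eq:pairwise}
\gcd(p_i,p_j)\ \text{ divides }\ \x+\y\qquad\text{for all }i\ne j.
\end{equation}

Let $G=\gcd(P/p_1,\ldots,P/p_m)$. A complex linear form with multiplicity $t_i$ in $p_i$ has multiplicity $\sum_it_i-\max_it_i$ in $G$. By \eqref{eq:pairwise}, this is zero unless the linear form is proportional to $\x+\y$. For $\x+\y$, at most one $t_i$ exceeds one. After deleting a largest $t_i$, the remaining ones are $0$ or $1$, and by Lemma~\ref{lem:reversal}~c) they equal $1$ only when $r_i$ is odd. So $G$ divides $(\x+\y)^e$.

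It follows that $G$ divides $P-P_\circ$. By Proposition~\ref{prop:kmmt}~b), we can write $P-P_\circ=\sum_ia_iP/p_i$. Evaluating at $1$ gives $\sum_ia_i(1)=0$, so replacing each $a_i$ by $a_i-a_i(1)p_i$ does not change the sum. After this replacement, $(a_1,\ldots,a_m)$ is tangent to $\Theta^{\pm}$. Criticality now gives $\langle P,P-P_\circ\rangle=0$. We also have $\langle P_\circ,P-P_\circ\rangle=0$, because $P_\circ$ has least norm in $\mathcal H$. Subtracting, we obtain $P=P_\circ$.
\end{proof}

\subsection{The optimal loss for signed dice}

Theorem~\ref{thm:signed} reduces the signed problem to an orthogonal projection. In particular, the optimal loss depends on the sizes of the dice only through $N$ and $e$.

\begin{corollary}\label{cor:signed}
Let $V\subset\RR^N$ be the space of vectors $\bigl((-1)^jh(j)\bigr)_{j=0}^{N-1}$, where $h$ is a real polynomial of degree less than $e$. Let $v$ be the orthogonal projection of $\mathbf 1=(1,\ldots,1)$ onto $V$, and put $\kappa=\|v\|^2$. Identifying forms with their coefficient vectors, we have
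\[
P_\circ=\frac{\mathbf 1-v}{N-\kappa},\qquad
\min_{\Theta^{\pm}}\Loss=\frac{\kappa}{N(N-\kappa)}.
\]
\end{corollary}

\begin{proof}
A form $P$ is divisible by $(\x+\y)^e$ exactly when $(z\,d/dz)^lP$ vanishes at $z=-1$ for $0\le l<e$, that is, when $P\perp V$. Hence
\[
\mathcal H=\{P\in V^\perp\colon\langle P,\mathbf 1-v\rangle=1\}.
\]
The vector $\mathbf 1-v$ lies in $V^\perp$ and has squared norm $N-\kappa$, which is positive because $\mathcal H$ is nonempty. This gives the formula for $P_\circ$, and \eqref{eq:loss} gives the loss.
\end{proof}

\begin{example}\label{ex:signed}
Note that $N\equiv e+1\pmod 2$. If $e\le1$, then $\kappa=0$ and the uniform total is attained. For $e=2,3$ we use the basis $(-1)^j(2j-N+1)^l$, $0\le l<e$, of $V$. The reflection $j\mapsto N-1-j$ negates the basis vectors with $l\not\equiv e\pmod2$. These are therefore orthogonal to $\mathbf 1$ and to the one remaining basis vector. Projecting onto that vector gives
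\begin{align*}
e=2&\colon&\kappa&=\frac1N,&\min_{\Theta^{\pm}}\Loss&=\frac1{N(N^2-1)};\\
e=3&\colon&\kappa&=\frac{3N}{N^2-1},&\min_{\Theta^{\pm}}\Loss&=\frac3{N(N^2-4)}.
\end{align*}
\end{example}

\section{Optimization for dice of equal size}\label{sec:equal}

We return to nonnegative weights and take $r_1=\cdots=r_m=r$. Put
\[
Z=(2m-1)r+1,\qquad\Lambda=\frac{(2m-1)\,c_{m-1}}Z=\frac{2m\,c_m}Z .
\]
Let $p_*$ be the die with weight $m/Z$ on each extreme face and weight $(2m-1)/Z$ on each interior face. The loading \eqref{eq:conjecture} is $(p_*,\tau_0,\ldots,\tau_0)$.

\subsection{The optimal dice}

\begin{theorem}\label{thm:main}
Let $m\ge2$ and $r\ge1$. Any dice $p_1,\ldots,p_m$ of degree $r$ satisfy
\[
\|p_1\cdots p_m\|^2\ge\Lambda,
\qquad\text{that is,}\qquad
\Loss(p_1,\ldots,p_m)\ge\Lambda-\frac1{mr+1}.
\]
Equality holds if and only if $(p_1,\ldots,p_m)$ is a permutation of $(p_*,\tau_0,\ldots,\tau_0)$.
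\end{theorem}

\begin{example}
For three six-sided dice, the optimum consists of the die $\frac1{26}(3,5,5,5,5,3)$ and two copies of $\frac12(1,0,0,0,0,1)$. The total is
\[
\tfrac1{104}(3,5,5,5,5,9,10,10,10,10,9,5,5,5,5,3),
\]
with loss $\frac1{104}\approx0.0096$. Three fair dice have loss about $0.0303$. With negative weights the loss drops to $\frac1{1344}$, by Example~\ref{ex:signed}.
\end{example}

We prove the theorem by separating the totals of symmetric dice from the origin with a hyperplane through $P_*=p_*\tau_0^{m-1}$. By \eqref{eq:recursions}, the coefficients of $P_*$ are
\begin{equation}\label{eq:Pstar}
\begin{aligned}
P_*[kr]&=\frac{2m}Z\,b_m(k)&&(0\le k\le m),\\
P_*[kr+j]&=\frac{2m-1}Z\,b_{m-1}(k)&&(0\le k\le m-1,\ 0<j<r).
\end{aligned}
\end{equation}
Hence
\[
\|P_*\|^2=\frac{4m^2c_m+(r-1)(2m-1)^2c_{m-1}}{Z^2}
=\Lambda\,\frac{2m+(r-1)(2m-1)}Z=\Lambda .
\]

\begin{lemma}\label{lem:hyperplane}
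For all $\mathbf a\in\{0,\ldots,r\}^m$ we have $\langle\tau_{a_1}\cdots\tau_{a_m},P_*\rangle\ge\Lambda$. The inequality is strict if two entries of $\mathbf a$ equal the same interior face and all other entries are zero.
\end{lemma}

\begin{proof}
The inner product equals $\EE\,P_*[S_{\mathbf a}]$. If every $a_i$ is extreme, then $S_{\mathbf a}=kr$ with probability $b_m(k)$. By \eqref{eq:Pstar}, the expectation is $2mc_m/Z=\Lambda$.

Suppose that some $a_i$ is interior, and take the profile $w_k=b_{m-1}(k)$. By \eqref{eq:recursions}, its staircase satisfies $q_w(kr)=b_m(k)$. Thus \eqref{eq:Pstar} gives
\begin{equation}\label{eq:domination}
P_*[s]\ge\frac{2m-1}Z\,q_w(s)\qquad\text{for all integers }0<s<mr,
\end{equation}
with strict inequality when $r$ divides $s$. By Proposition~\ref{prop:staircase},
\[
\EE\,P_*[S_{\mathbf a}]\ge\frac{2m-1}Z\,\EE\,q_w(S_{\mathbf a})\ge\frac{2m-1}Z\,c_{m-1}=\Lambda .
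\]
If two entries equal the same interior face and the others are zero, then $S_{\mathbf a}=r$ with positive probability. The first inequality is then strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\Theta$ is compact, so a global minimum exists. Let $(p_1,\ldots,p_m)$ be any global minimum and let $P$ be its total. Then $\|P\|^2\le\|P_*\|^2=\Lambda$. It suffices to show that this tuple is a permutation of $(p_*,\tau_0,\ldots,\tau_0)$.

By Theorem~\ref{thm:symmetric}, all $p_i$ are symmetric. Expanding them as in \eqref{eq:mixture} and applying Lemma~\ref{lem:hyperplane}, we get
\begin{equation}\label{eq:average}
\langle P,P_*\rangle
=\sum_{\mathbf a}p_1[a_1]\cdots p_m[a_m]\,
\langle\tau_{a_1}\cdots\tau_{a_m},P_*\rangle\ge\Lambda .
\end{equation}
Therefore $\|P-P_*\|^2=\|P\|^2-2\langle P,P_*\rangle+\Lambda\le0$. So $P=P_*$, and equality holds in \eqref{eq:average}.

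It remains to recover the factors. If $r=1$, the only symmetric die is $\tau_0=p_*$, and we are done. Let $r\ge2$. Since $P_*[0]>0$, every die uses the face $0$. If two dice used the same interior face, then a tuple $\mathbf a$ with strict inequality in Lemma~\ref{lem:hyperplane} would have positive weight in \eqref{eq:average}. Hence each interior face is used by at most one die.

Put $f_i=p_i/p_i[0]$ and $\gamma=(2m-1)/m>1$. By \eqref{eq:Pstar},
\begin{equation}\label{eq:low}
(f_1\cdots f_m)[j]=\gamma\qquad\text{for }1\le j\le r-1 .
\end{equation}
For $j=1$ this says that $\sum_if_i[1]=\gamma$. So exactly one die uses the face $1$, and after reordering we have $f_1[1]=\gamma$.

Suppose that one of $p_2,\ldots,p_m$ uses an interior face, and let $j$ be the smallest such face. Then $j\ge2$ and $f_1[j]=0$. By symmetry $j\le r-j$, so $j+1\le r-1$. The product $F=f_2\cdots f_m$ has $F[0]=1$ and $F[l]=0$ for $0<l<j$. Equation \eqref{eq:low} at $j$ thus gives $\gamma=f_1[j]+F[j]=F[j]$. All coefficients are nonnegative, so the same equation at $j+1$ gives
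\[
\gamma\ge f_1[1]\,F[j]=\gamma^2 .
\]
This contradicts $\gamma>1$. Hence $p_2=\cdots=p_m=\tau_0$, and $p_1=P_*/\tau_0^{m-1}=p_*$.
\end{proof}

\begin{remark}
For $m=2$, the minimal loss is $1/\bigl(2(2n-1)(3n-2)\bigr)$, in agreement with \cite[Theorem~1]{AHOW}. For fixed $m\ge3$ we have $c_{m-1}>1/m$, since $b_{m-1}$ is a non-uniform distribution on $m$ points. The minimal loss is then asymptotic to $(c_{m-1}-1/m)/n$ as $n\to\infty$. So the quadratic decay in $n$ is special to two dice.
\end{remark}

\subsection{Generalization to intervals}

The same argument gives the order-two counterpart of the theorem of Ordentlich \cite{Ordentlich}, with no symmetry assumption on the summands.

\begin{corollary}\label{cor:continuous}
Let $X_1,\ldots,X_m$ be independent random variables with values in $[0,1]$, and suppose that their sum has a density $f$. Then
\[
\int f^2\ge\frac1{4^{m-1}}\binom{2m-2}{m-1}.
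\]
Equality holds when $X_1$ is uniform on $[0,1]$ and $X_2,\ldots,X_m$ are uniform on $\{0,1\}$.
\end{corollary}

\begin{proof}
We may assume that $f\in L^2$. Let $Y_i$ be $X_i$ or $1-X_i$ according to independent fair coin tosses. If $\varphi_i$ is the characteristic function of $X_i-\frac12$, then that of $Y_i-\frac12$ is $\operatorname{Re}\varphi_i$. Since $|\prod_i\operatorname{Re}\varphi_i|\le|\prod_i\varphi_i|$, Plancherel's theorem shows that $\sum_iY_i$ has a density $g$ with $\int g^2\le\int f^2$.

Take $r=1$ and $w_k=b_{m-1}(k)$. Almost surely some $X_i$ lies in $(0,1)$, because the sum has a density. Conditioning on $(X_1,\ldots,X_m)$ and applying Proposition~\ref{prop:staircase}, we obtain
\[
\int g\,q_w\ge c_{m-1}=\int q_w^2 .
\]
The Cauchy--Schwarz inequality gives $\int g^2\ge c_{m-1}$. In the stated example, $f=q_w$ almost everywhere.
\end{proof}

\section{Other losses and examples}\label{sec:other}

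Lemma~\ref{lem:reversal} is specific to the Euclidean norm. This section records what we can prove for two other measures of uniformity, and an obstruction in higher dimension.

\subsection{Shannon entropy}

Write $H$ for Shannon entropy, and put
\[
H_m=H(b_m),\qquad M=\exp(H_m)+(r-1)\exp(H_{m-1}).
\]
The conjecture of Kova\v{c}evi\'c \cite{Kov21} says that $\log M$ is the largest entropy of a total of $m$ dice of degree $r$. Proposition~\ref{prop:staircase} confirms this among symmetric dice. We do not prove that an entropy maximizer must be symmetric.

\begin{proposition}\label{prop:entropy}
The maximum of $H(p_1\cdots p_m)$ over symmetric dice of degree $r$ is $\log M$.
\end{proposition}

\begin{proof}
Let $p$ be the die with weight $\exp(H_m)/(2M)$ on each extreme face and weight $\exp(H_{m-1})/M$ on each interior face. The total $Q=p\,\tau_0^{m-1}$ has the coefficients
\[
Q[kr]=\frac{\exp(H_m)}M\,b_m(k),\qquad
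Q[kr+j]=\frac{\exp(H_{m-1})}M\,b_{m-1}(k)\quad(0<j<r),
\]
so $H(Q)=\log M$. Gibbs' inequality gives $H(P)\le-\sum_sP[s]\log Q[s]$ for every total $P$. By \eqref{eq:mixture}, it suffices to show that $\EE\log Q[S_{\mathbf a}]\ge-\log M$ for all $\mathbf a\in\{0,\ldots,r\}^m$.

If every $a_i$ is extreme, this holds with equality. Otherwise, take the profile $w_k=\log b_{m-1}(k)$. By \eqref{eq:recursions} and concavity, we have $H_m\ge H_{m-1}$ and $\log b_m(k)\ge q_w(kr)$ for $0<k<m$. Hence
\[
\log Q[s]\ge H_{m-1}-\log M+q_w(s)\qquad\text{for all integers }0<s<mr .
\]
Proposition~\ref{prop:staircase} gives $\EE\,q_w(S_{\mathbf a})\ge-H_{m-1}$, which completes the proof.
\end{proof}

\subsection{The $\ell_1$ distance}

For the $\ell_1$ distance, optimal dice need not be symmetric \cite[Theorem~3.4]{MM}. Metya and Mukherjee constructed pairs of dice with $n\ge3$ faces whose total is at $\ell_1$ distance $1/(2n-1)$ from uniform, and conjectured that this is optimal \cite[Section~1]{MM}. The conjecture follows from a comparison of five coefficients of the product.

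\begin{proposition}\label{prop:l1}
If $p$ and $q$ are dice of degree $r\ge2$ and $N=2r+1$, then
\[
\sum_{s=0}^{2r}\Bigl|(pq)[s]-\frac1N\Bigr|\ge\frac1N .
\]
\end{proposition}

\begin{proof}
Put $R=Npq$. We must show that $E:=\sum_s|R[s]-1|\ge1$. Note that
\begin{equation}\label{eq:middle}
R[r]\ge N\bigl(p[0]q[r]+p[r]q[0]\bigr).
\end{equation}
If $(p[0]-p[r])(q[0]-q[r])\le0$, then \eqref{eq:middle} gives $R[r]\ge R[0]+R[2r]$. In this case
\[
E\ge(1-R[0])+(R[r]-1)+(1-R[2r])\ge1 .
\]

Otherwise, after reversing both dice if necessary, we have $p[0]<p[r]$ and $q[0]<q[r]$. After exchanging the dice if necessary, we also have $q[0]/q[r]\le\lambda:=p[0]/p[r]<1$. Then \eqref{eq:middle} gives $R[r]\ge\lambda R[2r]+R[0]$. Moreover,
\[
R[1]=N\bigl(p[0]q[1]+p[1]q[0]\bigr)
\le\lambda N\bigl(p[r]q[1]+p[1]q[r]\bigr)\le\lambda R[r+1].
\]
The indices $0,1,r,r+1,2r$ are distinct and $0\le\lambda<1$, so
\begin{align*}
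E&\ge(1-R[0])+(1-R[1])+(R[r]-1)+\lambda(R[r+1]-1)+\lambda(1-R[2r])\\
&=1+\bigl(R[r]-R[0]-\lambda R[2r]\bigr)+\bigl(\lambda R[r+1]-R[1]\bigr)\ \ge\ 1 .\qedhere
\end{align*}
\end{proof}

\subsection{Faces in higher dimension}

Dice with faces in a box $\{0,\ldots,r\}^D$ correspond to polynomials in $D$ variables. Taking the one-dimensional optimum independently in each coordinate is not optimal in general.

\begin{example}
Let $m=2$, $r=1$, and $D=2$. Independent fair coins give a total of squared norm $(3/8)^2=9/64$. Now split the repeated factor as in Lemma~\ref{lem:splitting}, by taking the two dice
\[
\tfrac14(1+z_1)(1+z_2)\pm\tfrac t4(1-z_1)(1-z_2),\qquad0\le t\le1 .
\]
Their product has squared norm $(36-8t^2+36t^4)/256$. At $t=1/3$ this equals $5/36$, which is less than $9/64$.
\end{example}

\section{Conclusion}

Reversing one factor of a product of polynomials preserves its norm, and this forces all critical points of the dice problem to be symmetric. For dice of equal size, Katona's theorem then identifies the optimum, in which one two-point die is repeated $m-1$ times. For signed dice of any sizes, the description of the differential in \cite{KMMT} shows that the common root $-1$ is the only obstruction to a uniform total, and that no local minimum is spurious.

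We have not determined the optimum for nonnegative dice of unequal sizes or for faces in a box. We also do not know whether the loss has non-global local minima on $\Theta$ when the sizes are equal. Finally, Proposition~\ref{prop:entropy} shows that the conjecture of Kova\v{c}evi\'c is equivalent to the existence of an entropy maximizer that consists of symmetric dice.

\end{document}
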